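\documentclass{article}

\usepackage{amsmath, amssymb, amsthm, fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ECA}{\mathrm{ECA}}
\newcommand{\SPA}{\mathrm{SPA}}

\title{Ex-Post Clock Auction via a Second Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
    For each number of bidders with i.i.d.\ non-negative private values, Sornwanee determined the worst-case fraction of the optimal revenue earned by the ex-post clock auction, and showed that its advantage over the second price auction without reserve is unbounded.
    We give a simpler proof of this theorem, in which the sharp constant comes from one use of the Cauchy--Schwarz inequality on the number of bidders in an ironed interval.
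\end{abstract}

Given a distribution $F$ on $[0,\infty)$, write
\begin{align*}
    v(u) := \sup\{p \ge 0 : F(p) \le 1-u\},
    \qquad
    R(u) := u\,v(u)
\end{align*}
for the value and the revenue at tail quantile $u \in (0,1]$, with $\sup\emptyset := 0$. There is one item, and $n$ bidders have private values $v(U_1), \dots, v(U_n)$, where the $U_i$ are independent and uniform on $[0,1]$. Let $U_{(2)}$ be the second smallest quantile, with $U_{(2)} := 1$ if $n=1$.

The second price auction charges $v(U_{(2)})$. The \emph{ex-post clock auction} of Sornwanee~\cite{Sor26} sees every quantile except the smallest, picks a cutoff $q \in (0,U_{(2)}]$ maximizing $R(q)$, and sells to the remaining bidder at price $v(q)$ if her quantile is at most $q$.\footnote{Apart from its treatment of atoms, this is Ronen's lookahead auction~\cite{Ron01}, which earns at least half of the optimal revenue. One half cannot be improved for independent bidders with different distributions; see~\cite[Example~1]{FGTW22}.}
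The main theorem of~\cite{Sor26}, restated as Theorem~\ref{thm:main} below, gives its exact competitive ratio $1/\alpha_n$ against the optimal auction.

As in~\cite{Sor26}, we compare the two auctions on one ironed interval at a time. The difficulty is that the interval may end before quantile $1$, which truncates the law of $U_{(2)}$. The original proof expands the truncated weight binomially, bounds a ratio of sums term by term, evaluates each term to reach $\max_{k \le n}\alpha_k$, and then needs a separate lemma that $\alpha_k$ is monotone in $k$. We replace all of these steps by a rescaling. After the interval is shifted to start at $0$, the right scale is the square root of the probability that it holds at least two bidders.\footnote{This argument, in Lemma~\ref{lem:chord}, is the contribution of this note. From~\cite{Sor26} we take the two ironings, the lower bound on an interval by the larger of a constant and a ray, the two-point examples, and the substitution in Corollary~\ref{cor:uniform}. No result of that paper is assumed. The inequality $(\E X)^2 \le \Pr(X>0)\,\E X^2$ for $X \ge 0$ is the classical second moment method.}
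Sections~\ref{sec:revenue} and~\ref{sec:ironings} contain only standard background.

\section{Revenue Function}
\label{sec:revenue}

Let $\OPT(F,n)$ be the largest expected revenue of a Bayesian incentive compatible and interim individually rational auction. Let $\mathcal{F}$ be the class of distributions for which it is finite and attained for every $n$. This class contains every finitely supported distribution, for which the problem is a finite linear program.

Posting the price $v(q)$ to one bidder earns at least $R(q)$. Hence $R$ is bounded for $F \in \mathcal{F}$, and $\OPT(F,n)>0$ unless $F = \delta_0$. Conversely, a posted price accepted with probability $q>0$ is at most $v(q)$, so it earns at most $R(q)$.

Let $\ECA(F,n)$ and $\SPA(F,n)$ be the expected revenues of the ex-post clock auction and of the second price auction without reserve. Given the other quantiles, the smallest one is uniform on $[0,U_{(2)}]$, so\footnote{The supremum makes the first formula meaningful even when no best cutoff exists. Our upper bound on $\OPT$ uses nothing about $F$ beyond boundedness of $R$.}
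\begin{align}
\label{eqn:revenues}
    \ECA(F,n) = \E\left[\frac{\sup_{0<q \le U_{(2)}} R(q)}{U_{(2)}}\right],
    \qquad
    \SPA(F,n) = \E\left[v(U_{(2)})\right].
\end{align}
For $n \ge 2$, the density of $U_{(2)}$ is $u\,w(u)$, where
\begin{align*}
    w(u) := n(n-1)(1-u)^{n-2}.
\end{align*}

\section{Ironings}
\label{sec:ironings}

Fix $F \in \mathcal{F}$.

\subsection{Monotone Majorant}

For $u \in (0,1]$, let $g(u) := \sup_{0<q\le u} R(q)$, and let $g(0) := \lim_{u \downarrow 0} g(u)$. Since $g(u)/u = \sup_{0<\theta\le1} \theta\, v(\theta u)$ and $v$ is non-increasing,
\begin{align}
\label{eqn:shape}
    g \text{ is non-decreasing on } [0,1],
    \qquad
    \frac{g(u)}{u} \text{ is non-increasing on } (0,1].
\end{align}
In particular $g(u) \le g(u') \le \frac{u'}{u}g(u)$ for $0<u\le u'$, so $g$ is continuous. For $n \ge 2$, formula~\eqref{eqn:revenues} becomes
\begin{align}
\label{eqn:eca}
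    \ECA(F,n) = \int_0^1 g\,w.
\end{align}

\subsection{Monotone Concave Majorant}

Let $h$ be the least concave majorant of $g$ on $[0,1]$. We use the standard description of this majorant for a continuous function: $h$ is continuous, equals $g$ at $0$ and $1$, and is the chord of $g$ on each of the countably many open intervals that make up $\{h>g\}$. These are the \emph{ironed intervals}. Since $h$ is concave and $h \le g(1) = h(1)$, it is also non-decreasing.

We need one direction of Myerson's formula for the optimal revenue~\cite{Mye81}. We include the usual argument to show that atoms and unbounded values are covered.\footnote{The quantile form is due to Bulow and Roberts~\cite{BR89}, and general distributions are treated in~\cite{MS10}. The displayed constraint in the proof is the easy direction of Border's condition~\cite{Bor91}.}

\begin{proposition}[Myerson's Bound]
\label{prop:myerson}
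    For $F \in \mathcal{F}$, we have $\OPT(F,1) = g(1)$, and $\OPT(F,n) \le \int_0^1 h\,w$ for $n \ge 2$.
\end{proposition}
\begin{proof}
    By Myerson's payment identity and individual rationality, bidder $i$ with value $z \ge 0$ wins with a non-decreasing probability $x_i(z)$ and pays at most $z\,x_i(z) - \int_0^z x_i$ in expectation.\footnote{A value outside the support is assigned its best option in the closure of the interim menu, where staying out is one of the options.} This bound is the payment under a random posted price with the same allocation. Let $Q_i$ be the acceptance probability of the realized price. The revenue is then at most $\sum_i \E\, h(Q_i)$. For $n=1$ this is at most $g(1) = \sup R$, which posted prices approach.

    Let $n \ge 2$ and $s \in (0,1]$. Bidder $i$ wins and has $U_i \le s$ with probability $\E\min(Q_i,s)$. As there is one item,
    \begin{align*}
        \sum_{i=1}^n \E\min(Q_i,s) \le 1-(1-s)^n = \int_0^1 \min(u,s)\,w(u)\,du.
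    \end{align*}
    The function $h$ is a constant plus a non-negative mixture of the functions $\min(\cdot,s)$, and $\int_0^1 w = n$. Therefore $\sum_i \E\,h(Q_i) \le \int_0^1 h\,w$.
\end{proof}

\section{Competitive Ratio}

For $n \ge 1$, the constant of~\cite{Sor26} is
\begin{align}
\label{eqn:alpha}
    \alpha_n := \sup_{t \in [0,1)} \frac{1+(n-1)t}{nt+(1-t)^n}.
\end{align}
The fraction is continuous on $[0,1]$ and equals $1$ at both ends. So $\alpha_n \ge 1$, and including or excluding either end does not change the supremum.

One integral will be enough. For $n \ge 2$ and $t \in [0,1]$, let
\begin{align*}
    J(t) := \int_0^t (t-u)\,w(u)\,du = nt-1+(1-t)^n.
\end{align*}
Since $J(t) = t^2\int_0^1(1-y)\,w(ty)\,dy$ and $w$ is non-increasing,
\begin{align}
\label{eqn:scale}
    J(\theta s) \ge \theta^2 J(s)
    \qquad\text{for all } \theta, s \in [0,1].
\end{align}

\begin{lemma}[Chord Bound]
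\label{lem:chord}
    Let $n \ge 2$, let $g:[0,1]\to[0,\infty)$ satisfy~\eqref{eqn:shape}, and let $\ell$ be the affine function agreeing with $g$ at two points $0 \le a<b\le1$. Then
    \begin{align*}
        \int_a^b \ell\,w \le \alpha_n \int_a^b g\,w.
    \end{align*}
\end{lemma}
\begin{proof}
    The substitution $u = a+(1-a)x$ turns $w(u)\,du$ into a constant multiple of $w(x)\,dx$, and it preserves~\eqref{eqn:shape} because $u/x$ is non-increasing in $x$. So assume $a=0$. If $g(b)=0$, both sides vanish. Otherwise scale $g$ so that $g(b)=b$, and put $t := g(0) \le b$. On $[0,b]$ we then have
    \begin{align*}
        \ell(u) = u+\frac{t}{b}(b-u),
        \qquad
        g(u) \ge \max(t,u) = u+(t-u)_+.
    \end{align*}

    Let $N \sim \mathrm{Binomial}(n,b)$ count the bidders with quantile in $[0,b]$, and let
    \begin{align*}
        P := \Pr(N \ge 2) = \Pr(U_{(2)} \le b) = \int_0^b u\,w(u)\,du.
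    \end{align*}
    Note that $\E(N-1)_+ = nb-1+(1-b)^n = J(b)$. By Cauchy--Schwarz and $N-1 \le \frac{n-1}{n}N$,
    \begin{align}
    \label{eqn:moment}
        J(b)^2
        \le P\;\E\left[(N-1)_+^2\right]
        \le P\,\frac{n-1}{n}\,\E[N(N-1)]
        = P\,(n-1)^2b^2.
    \end{align}

    Now set $s := t/\sqrt{P}$, which lies in $[0,1]$ because $P \ge \Pr(U_1,U_2 \le b) = b^2$. Using~\eqref{eqn:moment} in the first line, and~\eqref{eqn:scale} with $\theta = \sqrt{P}$ in the second,
    \begin{align*}
        \int_0^b \ell\,w &= P+\frac{t}{b}J(b) \le P\,\bigl(1+(n-1)s\bigr),\\
        \int_0^b g\,w &\ge P+J(t) \ge P\,\bigl(1+J(s)\bigr) = P\,\bigl(ns+(1-s)^n\bigr).
    \end{align*}
    By~\eqref{eqn:alpha}, the ratio is at most $\alpha_n$.
\end{proof}

\begin{theorem}[Sornwanee~\cite{Sor26}]
\label{thm:main}
    For every $n \ge 1$,
    \begin{align*}
        \inf_{F \in \mathcal{F}\setminus\{\delta_0\}} \frac{\ECA(F,n)}{\OPT(F,n)} = \frac{1}{\alpha_n}
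        \qquad\text{and}\qquad
        \inf_{F \in \mathcal{F}\setminus\{\delta_0\}} \frac{\SPA(F,n)}{\ECA(F,n)} = 0.
    \end{align*}
\end{theorem}
\begin{proof}
    If $n=1$, the first equality holds because $\ECA = g(1) = \OPT$ and $\alpha_1=1$. Let $n \ge 2$. Sum Lemma~\ref{lem:chord} over the ironed intervals, and use $h = g \le \alpha_n g$ elsewhere. With Proposition~\ref{prop:myerson} and~\eqref{eqn:eca}, this gives
    \begin{align*}
        \OPT(F,n) \le \int_0^1 h\,w \le \alpha_n\int_0^1 g\,w = \alpha_n\,\ECA(F,n).
    \end{align*}

    For tightness, take
    \begin{align*}
        F = (1-\varepsilon)\,\delta_1+\varepsilon\,\delta_{t/\varepsilon},
        \qquad 0<\varepsilon<\min(1,t).
    \end{align*}
    Here $R(u) = tu/\varepsilon$ for $u \le \varepsilon$ and $R(u) = u$ for $u>\varepsilon$, so $g(u) \le \max(t,u)$. For $t \in (0,1)$, it follows that $\ECA(F,n) \le 1+J(t) = nt+(1-t)^n$. A seller can instead offer the price $t/\varepsilon$ to the first $n-1$ bidders in turn, and the price $1$ to the last bidder if they all decline. Thus
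    \begin{align*}
        \OPT(F,n) \ge \frac{t}{\varepsilon}\left(1-(1-\varepsilon)^{n-1}\right)+(1-\varepsilon)^{n-1}
        \;\longrightarrow\; (n-1)t+1
        \qquad\text{as } \varepsilon \downarrow 0.
    \end{align*}
    Optimizing over $t$ proves the first equality.

    For the second, let $n \ge 1$ and take the same $F$ with $t = 1/\varepsilon$. The second price is $1$ unless two bidders have the value $1/\varepsilon^2$, which has probability at most $\binom{n}{2}\varepsilon^2$. Hence $\SPA(F,n) \le 1+\binom{n}{2}$. By~\eqref{eqn:revenues} and~\eqref{eqn:shape}, $\ECA(F,n) \ge g(1) \ge R(\varepsilon) = 1/\varepsilon$. Let $\varepsilon \downarrow 0$.
\end{proof}

The guarantee that is uniform in $n$ also follows without monotonicity of $\alpha_n$.

\begin{corollary}[Uniform Guarantee~\cite{Sor26}]
\label{cor:uniform}
    Let $c>0$ solve $e^c = c+2$. The infimum of $\ECA(F,n)/\OPT(F,n)$ over all $n \ge 1$ and $F \in \mathcal{F}\setminus\{\delta_0\}$ is $1-e^{-c} \approx 0.682156$.
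\end{corollary}
\begin{proof}
    With $x = nt/(1-t) \in [0,\infty)$, the reciprocal of the fraction in~\eqref{eqn:alpha} is
    \begin{align*}
        \frac{x+(1+x/n)^{-(n-1)}}{1+x}
        \ge \frac{x+e^{-x}}{1+x}
        \ge \frac{x+e^{-c}(1+c-x)}{1+x}
        = 1-e^{-c},
    \end{align*}
    where the second inequality uses the tangent to $e^{-x}$ at $c$. At $x=c$, the left side tends to $1-e^{-c}$ as $n \to \infty$.
\end{proof}

\end{document}
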